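# The approximability of metric dimension in minor-closed graph classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metric dimension problem a connected graph on $m$ vertices is given. A smallest set of vertices is sought whose distances identify every vertex. This is a test cover problem, and the greedy algorithm has performance ratio $O(\log m)$. We show that, unless NP = ZPP, no polynomial-time algorithm has ratio $o(\log m)$, even on planar graphs of maximum degree 3. Unless P = NP, none has a constant ratio on these graphs.

For each fixed $w$ we give a $2(w+1)$-approximation algorithm for graphs of treewidth at most $w$. Hence, if NP ≠ ZPP, the best ratio attainable in a minor-closed class is $O(1)$ if the class has bounded treewidth, and $\Theta(\log m)$ otherwise. We also prove APX-hardness for treewidth 3, and we show that local improvement yields an approximation scheme when both treewidth and degree are bounded.

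## 1 Introduction

An instance of the *metric dimension problem* (MDP) is a connected unweighted graph $G=(V,E)$ on $m\ge2$ vertices, with distance function $d$. A vertex $z$ *resolves* the pair $\{u,v\}$ if $d(z,u)\neq d(z,v)$. A set $Z\subset V$ is a *resolving set* if each pair of distinct vertices is resolved by a member of $Z$. We wish to find a resolving set of minimum size $\tau^*$.

The problem was introduced by Slater [22] and by Harary & Melter [12]. It models the placement of landmarks for a robot [15] and of monitors in a network [4]. It is a test cover problem in which the vertices serve both as items and as tests, the outcome of a test being a distance.

De Bontridder et al. [8] showed that the test cover problem is logarithmically hard to approximate, and that it becomes easier when the tests are small. Tests that come from a graph are never small, since each separates a vertex from all others and may split the rest as well. Any gain has to come from the structure of the graph. We determine, for all minor-closed classes, when there is such a gain.

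The greedy algorithm for the MDP has performance ratio $O(\log m)$ [15]. Unless P = NP, this order is optimal for general graphs [4] and for graphs of maximum degree 3 [13]. Díaz et al. [9] solved the MDP on outerplanar graphs and proved it NP-hard on planar graphs of maximum degree 6. They left open whether the planar case has an approximation scheme, or even a constant ratio. The problem is also NP-hard for bounded treewidth [17], and in fact for treewidth 2 [5].

Section 2 contains two elementary lemmas. In Section 3 we prove that the greedy algorithm is optimal up to a constant factor on planar graphs of maximum degree 3, unless NP = ZPP. The same holds for uniform subdivisions of these graphs and for induced subgraphs of the square grid. A deterministic variant of the reduction, completed in Appendix A, excludes every constant ratio unless P = NP.

In Section 4 we consider graphs of treewidth at most $w$, for fixed $w$. We obtain the ratio $2(w+1)$ and prove APX-hardness for $w=3$. If the degree is bounded too, a series of local improvement heuristics has ratios tending to 1.

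Section 5 combines these results. In any class that is closed under minors or topological minors, or is defined by finitely many forbidden subgraphs, the best ratio is either bounded or of order $\log m$, provided that NP ≠ ZPP. Treewidth decides which case occurs.

## 2 The general MDP

In the *set covering problem* (SCP) we are given elements $1,\ldots,M$ and subsets $S_1,\ldots,S_N$ that cover them, and we ask for the minimum number $\sigma^*$ of subsets in a cover. The MDP is an SCP whose elements are the vertex pairs, so the greedy algorithm has ratio $1+2\ln m$ [15].

These SCP instances have some special properties. Let $V(u,v)=\{z: d(z,u)<d(z,v)\}$. The vertices that resolve $\{u,v\}$ are those in $V(u,v)\cup V(v,u)$.

**Lemma 2.1** *For $u\ne v$, the set $V(u,v)$ induces a connected subgraph.*

PROOF. Let $z\in V(u,v)$ and let $y$ lie on a shortest path from $z$ to $u$. Then $d(y,u)=d(z,u)-d(z,y)<d(z,v)-d(z,y)\le d(y,v)$. So the whole path lies in $V(u,v)$. □

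**Lemma 2.2** (a) *If $z$ resolves $\{u,v\}$ and $S\subset V$ meets all paths from $z$ to $u$ and from $z$ to $v$, then some vertex of $S$ resolves $\{u,v\}$.*

(b) *Each edge of a shortest path from $u$ to $v$ has an end that resolves $\{u,v\}$.*

PROOF. For (a), note that $d(z,y)=\min_{s\in S}(d(z,s)+d(s,y))$ for $y=u$ and $y=v$. For (b), the values of $d(\cdot,u)-d(\cdot,v)$ at the two ends differ by 2, so they are not both zero. □

## 3 The MDP on planar graphs

We reduce the SCP to the MDP in two steps. The first step makes the instance drawable in the plane, and the second turns the drawing into a graph. Each preserves the optimum up to a known scale and a constant factor.

### 3.1 A problem on bundles

An instance of the *bundle covering problem* (BCP) consists of an ordered list of *lines* and a sequence of moves. Each move reverses a nonempty set of lines that are consecutive at that moment; this set is called a *bundle*. Every line lies in some bundle, and no two lines take part together in more than one move. We ask for the minimum number $\beta^*$ of bundles that cover all lines. Such sequences describe arrangements of pseudolines [11], with bundles corresponding to points.

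Our reduction from the SCP spreads the elements at random over many copies of the subsets. Kumar, Arya & Ramesh [16] used randomization in a related way to prove logarithmic hardness for subsets that pairwise share at most one element. For hitting straight lines by points, constant ratios have recently been ruled out [24]. We exploit a freedom that straight lines lack: a pseudoline can be made to miss any of its points.

Consider an SCP instance. Let $A\ge2$ be an integer, to be chosen later, and let $B=NA$. Take the $AB$ straight lines

$$y=ax+b,\qquad a\in\{1,\ldots,A\},\quad b\in\{1,\ldots,B\}.$$

A *site* is a point $(j,y)$ with $j\in\{1,\ldots,N\}$ and $y\in\{1,\ldots,2B\}$. Each line passes through one site for every $j$, and each site lies on at most $A$ lines.

A *labeling* $\varphi$ assigns an element $\varphi(\ell)$ to each line $\ell$. We say that $\ell$ *stops* at the site $(j,y)$ if it passes through it and $\varphi(\ell)\in S_j$. Every line stops somewhere.

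**Lemma 3.1** *Given a labeling, one can construct, in time polynomial in $A$, $M$, and $N$, a* BCP *instance on these lines with the following bundles: for each site at which some line stops, the set of lines stopping there; and otherwise only bundles of two lines.*

PROOF. Call the sites and the intersection points of the lines *events*. Start with the bottom-to-top order of the lines to the left of all events. Treat the events in order of $x$-coordinate, breaking ties arbitrarily. When an event is reached, the lines through it are consecutive, and passing it reverses them.

We carry out this reversal in three stages. Let $Q$ be the set of lines that stop at the event; it is empty if the event is not a site.

1. By exchanges of neighbors, move the lines of $Q$ down below the other lines through the event, keeping the order within both groups.
2. Reverse $Q$ in one move, if it is nonempty.
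3. As long as two neighboring lines through the event are still in their original order, exchange them.

Each pair of lines through the event changes its order exactly once. Since two lines share at most one event, we obtain a BCP instance. □

A labeling is *mixing* if, for every set $W$ of at most $B\sigma^*/4$ sites, more than $NB$ lines stop at no site of $W$.

**Lemma 3.2** *Every labeling gives $\beta^*\le 2B\sigma^*$. A mixing labeling gives $\beta^*>B\sigma^*/4$.*

PROOF. Take the $2B\sigma^*$ sites $(j,y)$ for which $S_j$ belongs to a fixed optimum set cover. Each line stops at one of them, which proves the first claim.

Suppose that at most $B\sigma^*/4$ bundles cover all lines. Those that come from sites define a set $W$. The others have two lines each, so together they cover at most $B\sigma^*/2\le NB$ lines. Thus the labeling is not mixing. □

We next make a count that does not involve the labeling. Fix a set $W$ of at most $B\sigma^*/4$ sites. For a line $\ell$, let $J(\ell)$ be the set of indices $j$ such that $\ell$ passes through a site $(j,y)\in W$. Let $F_i(\ell)=1$ if $i\notin\bigcup_{j\in J(\ell)}S_j$, and $F_i(\ell)=0$ otherwise.

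We have $\sum_\ell|J(\ell)|\le A|W|\le AB\sigma^*/4$. Hence at least $3AB/4$ lines have $|J(\ell)|<\sigma^*$. For each of them $J(\ell)$ leaves some element uncovered, so

$$\sum_{i=1}^M\sum_\ell F_i(\ell)\ \ge\ \tfrac34AB.\tag{1}$$

Under a labeling $\varphi$, the number of lines that stop at no site of $W$ is $\sum_\ell F_{\varphi(\ell)}(\ell)$.

**Lemma 3.3** (a) *If $A=32MN$ and the labels are chosen independently and uniformly, then the labeling is mixing with probability at least $1/2$.*

(b) *Fix $k$. If each element lies in exactly $k$ subsets, then a polynomially bounded $A$ and a mixing labeling can be found in deterministic polynomial time.*

PROOF. Part (b) is proved in Appendix A. For (a), fix $W$. The variables $F_{\varphi(\ell)}(\ell)$ are independent, and by (1) their sum has mean $\mu\ge 3AB/(4M)=24NB$. By Chernoff's bound, the sum is at most $NB\le\mu/2$ with probability at most $e^{-\mu/8}\le e^{-3NB}$. There are at most $2^{2NB}$ sets $W$, and $(4/e^3)^{NB}<1/2$. □

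### 3.2 From bundles to graphs

For $r\ge1$, let $\mathcal P_r$ be the class of graphs obtained from planar graphs of maximum degree at most 3 by replacing every edge by a path of length $r$. Given a BCP instance with $\lambda$ lines, we construct a graph $G_r\in\mathcal P_r$.

We follow the plan of Moret & Shapiro [18], as presented in [8]. Each object to be covered becomes a female and a male item, and a few extra tests take care of all unrelated pairs. Here two extra vertices will suffice.

Replace each line $\ell$ by two consecutive *wires* $\ell^-,\ell^+$. Simulate the reversal of a bundle $\ell_1,\ldots,\ell_q$ in two stages:

$$\ell_1^-\ell_1^+\cdots\ell_q^-\ell_q^+\ \longrightarrow\ \ell_1^-\cdots\ell_q^-\,\ell_1^+\cdots\ell_q^+\ \longrightarrow\ \ell_q^-\ell_q^+\cdots\ell_1^-\ell_1^+.$$

Each stage is performed by exchanges of neighbors, and only pairs whose order has to change are exchanged. For $i<j$, the first stage exchanges $\ell_i^+$ with $\ell_j^-$. The second exchanges the other three pairs formed by a wire of $\ell_i$ and a wire of $\ell_j$.

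This gives orders $\pi_0,\ldots,\pi_T$ of the $2\lambda$ wires, where $\pi_t$ arises from $\pi_{t-1}$ by exchanging positions $h_t$ and $h_t+1$. No two wires are exchanged twice, so $T\le2\lambda^2$. The wire $\ell^-$ always precedes $\ell^+$.

A set of wires *splits* $\ell$ if it contains $\ell^-$ but not $\ell^+$. While a bundle is being reversed, an initial segment of the current order splits either only lines of that bundle or a single other line. Between the two stages, one initial segment splits the whole bundle. Therefore:

(∗) *The lines split by any initial segment of any $\pi_t$ lie in one bundle. For each bundle, some such initial segment splits all its lines.*

Let $X=2T+1$. The graph $G_r$ has a *node* $(x,h)$ for each column $x\in\{0,\ldots,X\}$ and each level $h\in\{0,\ldots,2\lambda\}$. Let $I(x,h)$ be the set of the first $h$ wires of $\pi_{\lfloor x/2\rfloor}$. We add three kinds of paths, all with new interior vertices.

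- A *link*, of length $r$, joins $(x-1,h)$ to $(x,h)$ for all $x\ge1$ and all $h$, except when $(x,h)=(2t,h_t)$ for some $t$.
- A *rung*, of length $2r$, joins each two nodes on consecutive levels in column 0 and in column $X$. In each of the columns $x=2t-1$ and $x=2t$ ($t=1,\ldots,T$) there are just two rungs, joining $(x,h_t)$ to $(x,h_t\pm1)$. See Figure 1.
- For each line $\ell$, the wires $\ell^-,\ell^+$ occupy positions $h,h+1$ of $\pi_T$, for some odd $h$. Let $\mathbf f_\ell=(X,h)$. The midpoints of the two rungs at $\mathbf f_\ell$ are joined through $\mathbf f_\ell$ by a path of length $2r$, the *female path* of $\ell$. Join them also by a new *male path* of length $2r$, with midpoint $\mathbf m_\ell$.

```
level h_t + 1    ---o-----o---
                    |     |
level h_t        ---o     o---
                    |     |
level h_t - 1    ---o-----o---
column            2t-1    2t
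```

Figure 1: The part of $G_r$ that represents exchange $t$

Each rung in column $X$ meets one male path, so all degrees are at most 3. Drawing the male paths to the right of column $X$ shows that $G_r$ is planar. It arises from $G_1$ by replacing each edge by a path of length $r$, and it has $O(r\lambda^3)$ vertices.

The sets $I$ at the two ends of a link are equal. Those at the two ends of a rung differ in one wire.

A *couple* of $\ell$ is a pair consisting of an interior vertex of its female path and the corresponding vertex of its male path. One such couple is $\{\mathbf f_\ell,\mathbf m_\ell\}$.

**Lemma 3.4** *The graph $G_r$ is connected, and each pair that is not a couple is resolved by $(0,0)$ or $(0,2\lambda)$.*

PROOF. Give the node $(x,h)$ the position $(rx,2rh)$, and interpolate along links and rungs. Give each male path the positions of its female path. Adjacent vertices then differ by a horizontal or vertical unit step, and only couples share a position.

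Consider a vertex in position $(\xi,\eta)$. If $\xi>0$, it has a left neighbor, or else both a lower and an upper neighbor. The vertices with $\xi=0$ form a vertical path. So we can reach $(0,0)$ by steps to the left and down, and $(0,2\lambda)$ by steps to the left and up. The distances to these two nodes are thus $\xi+\eta$ and $\xi+4r\lambda-\eta$, and they determine the position. □

The next proof adapts a familiar fact: the distance between two regions of a pseudoline arrangement is the number of pseudolines that separate them.

**Lemma 3.5** *Let $z$ be a node. If $I(z)$ splits $\ell$, then $z$ resolves all couples of $\ell$. Otherwise $z$ does not resolve $\{\mathbf f_\ell,\mathbf m_\ell\}$.*

PROOF. Folding each male path onto its female path maps walks to walks of the same length. Hence $d(z,\mathbf m_\ell)\ge d(z,\mathbf f_\ell)$, and male paths can be ignored when computing distances between nodes.

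Let $z$ lie in column $x$. We claim that, for every node $u$ in column $X$,

$$d(z,u)=r(X-x)+2r\,|I(z)\,\triangle\, I(u)|.\tag{2}$$

Any path that avoids the male paths uses at least $X-x$ links and $|I(z)\triangle I(u)|$ rungs. To attain this bound, walk to the right along links whenever possible.

Before column $X$, the walk can be blocked only at a node $(2t-1,h_t)$. Let $c,c'$ be the wires in positions $h_t,h_t+1$ of $\pi_{t-1}$. The current set $I$ contains $c$ and not $c'$. These wires are about to be exchanged for the only time, so $c'$ precedes $c$ in $\pi_T$. As $I(u)$ is an initial segment of $\pi_T$, we have $c\notin I(u)$ or $c'\in I(u)$.

In the first case take the rung down, which removes $c$. Otherwise take the rung up, which adds $c'$. The symmetric difference with $I(u)$ shrinks by one, and the walk can continue to the right. In column $X$ the sets $I$ are nested, so each rung towards $u$ shrinks it by one as well. This proves (2).

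Let $u^-$ and $u^+$ be the nodes just below and above $\mathbf f_\ell$. Then $I(u^-)=I(\mathbf f_\ell)\setminus\{\ell^-\}$ and $I(u^+)=I(\mathbf f_\ell)\cup\{\ell^+\}$. Write $\delta=d(z,\mathbf f_\ell)$.

If $I(z)$ splits $\ell$, then (2) gives $d(z,u^-)=d(z,u^+)=\delta+2r$. Both ends of the male path are thus at distance at least $\delta+r$ from $z$, and its interior vertices are farther still. The interior vertices of the female path are at distance less than $\delta+r$.

If $I(z)$ does not split $\ell$, then by (2) one of $u^-,u^+$ is at distance $\delta-2r$ from $z$. Hence $d(z,\mathbf m_\ell)\le\delta$, and equality follows. □

**Lemma 3.6** *For every $r\ge1$, the graph $G_r$ satisfies $\beta^*/3\le\tau^*\le\beta^*+2$.*

PROOF. For each bundle of an optimum cover, (∗) provides a node $z$ such that $I(z)$ splits all its lines. By Lemmas 3.4 and 3.5, these nodes together with $(0,0)$ and $(0,2\lambda)$ form a resolving set.

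Conversely, take a minimum resolving set. Deleting all nodes from $G_r$ leaves components that are each adjacent to at most three nodes. Replace each selected vertex $z$ in such a component $C$ by the nodes adjacent to $C$.

If $z$ resolved $\{\mathbf f_\ell,\mathbf m_\ell\}$, then so does one of these nodes. This follows from Lemma 2.2(a) if $\mathbf m_\ell\notin C$. If $\mathbf m_\ell\in C$, then $\mathbf f_\ell$ is itself one of them.

We now have at most $3\tau^*$ nodes that resolve all pairs $\{\mathbf f_\ell,\mathbf m_\ell\}$. By Lemma 3.5 and (∗), they yield at most $3\tau^*$ bundles that cover all lines. □

### 3.3 Logarithmic hardness

We use two known results on the SCP, in which an integer $\sigma$ is part of the input.

- For some constant $\gamma>0$, it is NP-hard to distinguish $\sigma^*\le\sigma$ from $\sigma^*>\gamma\sigma\ln(MN)$ [20].
- For each fixed $k\ge4$, it is NP-hard to distinguish $\sigma^*\le\sigma$ from $\sigma^*>(k-2)\sigma$ when each element lies in exactly $k$ subsets [10].

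**Theorem 3.1** *For every fixed $r\ge1$, the* MDP *on $\mathcal P_r$ has no polynomial-time algorithm with performance ratio $o(\log m)$, unless* NP = ZPP, *and none with a constant performance ratio, unless* P = NP.

PROOF. Apply the constructions of Sections 3.1 and 3.2 in turn. By Lemmas 3.2 and 3.6,

$$\tau^*\le 3B\sigma^*\ \text{ for every labeling},\qquad \tau^*>B\sigma^*/12\ \text{ for a mixing labeling}.\tag{3}$$

Run an algorithm with ratio $\rho=\rho(m)$ on $G_r$.

First let $\rho=o(\log m)$ and use the labeling of Lemma 3.3(a). Then $m$ is polynomial in $MN$, so $36\rho\le\gamma\ln(MN)$ for all sufficiently large instances. Accept if the resolving set found has size at most $B\gamma\sigma\ln(MN)/12$.

By (3), we always accept if $\sigma^*\le\sigma$. If $\sigma^*>\gamma\sigma\ln(MN)$, we reject with probability at least $1/2$. Hence NP ⊂ coRP, which implies NP = ZPP.

Now let $\rho$ be constant. Choose $k\ge36\rho+2$, use Lemma 3.3(b), and accept if the set found has size at most $3\rho B\sigma$. By (3), this decides the second problem above in deterministic polynomial time. □

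The second assertion can also be deduced from Lemma 3.6 and the hardness of hitting straight lines [24].

**Theorem 3.2** *Both assertions of Theorem* 3.1 *hold for induced subgraphs of the square grid, and hence for unit disk graphs.*

PROOF. The preceding proof allows $r$ to be polynomial in the size of $G_1$. It suffices to find such an $r$ for which $G_r$ is an induced subgraph of the grid.

By [23], $G_1$ can be drawn in a grid of polynomial size, with its edges as internally disjoint grid paths. Let $D$ bound their lengths, put $s=4D$, and magnify the drawing by $8s$. All edges now have even length at most $r=8sD=2s^2$.

For each edge, choose one of its magnified unit segments and erect a square of side $2s$ on the middle quarter of that segment. These squares are at distance at least $s$ from each other and from all other segments. In each square, reroute the edge through $s/2$ rectangular teeth of width 2, separated by gaps of width 2, with heights between 0 and $2s$. The path remains induced, and its length can be increased by any even number up to $2s^2$. So every edge can be given length $r$. □

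## 4 The MDP on graphs of treewidth at most $w$

### 4.1 A constant performance ratio

A *tree decomposition* of $G$ is a tree whose nodes carry subsets of $V$, called *bags*. Both ends of each edge lie in a common bag, and the bags containing any given vertex form a nonempty subtree. The treewidth is at most $w$ if there is a decomposition with bags of size at most $w+1$. For fixed $w$, one can then be found in linear time [6].

The following lemma is standard. We call a vertex set connected if it induces a connected subgraph.

**Lemma 4.1** *Let $G$ have treewidth at most $w$, and let $\mathcal F$ be a family of nonempty connected vertex sets. For some $\nu$, there are $\nu$ disjoint members of $\mathcal F$ and a set of at most $(w+1)\nu$ vertices that meets all members. For fixed $w$, they can be found in time polynomial in $m+|\mathcal F|$.*

PROOF. Root the decomposition. The bags that meet a member of $\mathcal F$ form a subtree, which has a top bag. Choose a member $F$ whose top bag is deepest. Every member that intersects $F$ meets this bag. Select $F$ and the bag, discard all members that meet the bag, and repeat. □

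By Lemma 2.1, the vertices that resolve a pair form the union of two connected sets. We use a linear program to choose one of the two, a device that is familiar from the piercing of unions of intervals or subtrees; see Alon [2]. Writing $x(S)=\sum_{z\in S}x_z$, solve

$$\min\{\,x(V):\ x\ge0,\ \ x(V(u,v))+x(V(v,u))\ge1\ \text{ for all }u\ne v\,\}.$$

Its value is at most $\tau^*$. Let $\mathcal F$ consist of the sets $V(u,v)$ that have weight at least $1/2$ in an optimum solution, and apply Lemma 4.1.

Each pair contributes a member to $\mathcal F$, so the vertex set found is resolving. The $\nu$ disjoint members have total weight at least $\nu/2$, so $\nu\le2\tau^*$.

**Theorem 4.1** *For every fixed $w$, the* MDP *on graphs of treewidth at most $w$ has a polynomial-time algorithm with performance ratio $2(w+1)$.*

### 4.2 APX-hardness

The constant in Theorem 4.1 cannot in general be brought arbitrarily close to 1, unless P = NP. We give a reduction from vertex cover in cubic graphs, which is APX-hard [1]. As in [7] [17], we force certain vertices into the solution, and give each of them a second route that keeps it from resolving the critical pairs.

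**Theorem 4.2** *The* MDP *is* APX*-hard on graphs that become forests after the deletion of two vertices, and hence on graphs of treewidth at most* 3.

PROOF. Let $H$ be a cubic graph on $n$ vertices. Put $L=3n/2+3$ and identify the edges of $H$ with the integers $2,\ldots,L-2$. Create two vertices $s$ and $t$. For each of the $3n$ pairs $\alpha=(u,e)$ of a vertex and an incident edge, create

- a *main path* $s=P_\alpha(0),P_\alpha(1),\ldots,P_\alpha(L)=t$;
- a *side path* of length $L-1$ from $P_\alpha(1)$ to $t$, with a vertex $z_\alpha$ at distance $e-1$ from $t$;
- a *side path* of length $L-1$ from $s$ to $P_\alpha(L-1)$, with a vertex $z'_\alpha$ at distance $L-e-1$ from $s$.

The vertices created so far are *path vertices*. The $6n+2$ vertices $s,t,z_\alpha,z'_\alpha$ are *anchors*. Attach two leaves to each anchor. For each vertex $u$ of $H$, add a *connector* $c_u$ adjacent to the three vertices $P_{(u,e)}(1)$.

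Deleting $s$ and $t$ leaves a forest, in which the connectors lie in different components. Each neighbor of a connector is also a neighbor of $s$, so connectors do not shorten distances between other vertices.

The sum $d(s,y)+d(t,y)$ equals $L$ for path vertices $y$, and $L+2$ for leaves and connectors. Call $d(s,y)$ the *level* of a path vertex. Adjacent path vertices differ in level by one.

Let $\alpha=(u,e)$ and $1\le i\le L-1$. For $\beta\ne\alpha$, no path of increasing level leads from $P_\alpha(1)$ to $P_\beta(i)$, so their distance is $i+1$. A path from $z_\alpha$ to a main path passes through $P_\alpha(1)$ or $t$. Hence

$$\begin{aligned}d(z_\alpha,P_\alpha(i))&=\min\{L-e+i-1,\ L+e-i-1\},\\ d(z_\alpha,P_\beta(i))&=\min\{L-e+i+1,\ L+e-i-1\}\qquad(\beta\ne\alpha).\end{aligned}$$

Thus $z_\alpha$ resolves $\{P_\alpha(i),P_\beta(i)\}$ if and only if $i<e$. By symmetry, $z'_\alpha$ does so if and only if $i>e$. Neither $s$, $t$, nor the anchors of a third main path resolve this pair.

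Among these pairs, therefore, the anchors leave unresolved exactly the *critical pairs* $\{P_{(u,e)}(e),P_{(v,e)}(e)\}$, one for each edge $e=uv$. The connector $c_u$ resolves this critical pair, with distances $e$ and $e+2$.

Now select one leaf at each anchor, together with the connectors of a vertex cover. A leaf resolves every pair that its anchor resolves. We check that the selection is a resolving set.

The anchors $s$ and $t$ separate path vertices from other vertices, and they determine levels. Two main-path vertices on the same level are resolved as shown above. An interior vertex of a side path is the only path vertex on its level that can be reached from the anchor of that side path by monotone steps in level. It is therefore closer to that anchor than the others on its level.

An unselected leaf is adjacent to its anchor, unlike all connectors and all other unselected leaves. Finally, $z_{(u,e)}$ has distance $L-e+1$ to $c_u$ and $L-e+3$ to every other connector.

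Conversely, any resolving set contains a leaf at each anchor, since no third vertex resolves two leaves with a common neighbor. The critical pair of $e=uv$ is not resolved by $s$, by $t$, or by any leaf. By Lemma 2.2(a), the set must contain a vertex other than these leaves in the component of $c_u$ or of $c_v$ in the forest. A resolving set of size $\tau$ thus yields a vertex cover of size at most $\tau-6n-2$.

If $\kappa$ is the minimum size of a vertex cover, then $\tau^*=6n+2+\kappa$. Since $\kappa\ge n/2\ge2$, we have $\tau^*\le14\kappa$. So a ratio $1+\epsilon$ for the MDP gives a ratio $1+14\epsilon$ for vertex cover. □

### 4.3 Local improvement

The two vertices of large degree in this reduction are essential. For $k\ge1$, let $H_k$ be the heuristic that starts from any resolving set and repeatedly replaces at most $k$ of its vertices by fewer vertices, as long as this can be done while keeping the set resolving. It runs in time $m^{O(k)}$.

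These heuristics are the covering counterparts of those proposed in [8] for packing paths. We analyze them with separators, in the manner of Mustafa & Ray [19].

**Theorem 4.3** *On graphs of treewidth at most $w$ and maximum degree at most $\Delta$, the heuristic $H_k$ with $k\ge(2\Delta+1)(w+1)$ has performance ratio at most*

$$\frac{k+1}{k+1-(2\Delta+1)(w+1)}.$$

*For fixed $w$ and $\Delta$, this gives a polynomial-time approximation scheme.*

PROOF. Let $Z$ be the set found and $Z^*$ an optimum. Apply Lemma 4.1 to the family of connected sets that contain more than $k$ vertices of $Z$. We obtain a set $S$ with

$$|S|\le(w+1)|Z|/(k+1)$$

such that each component $R$ of $G-S$ has $|Z\cap R|\le k$.

Let $Y_R$ consist of both ends of all edges that leave $R$. We claim that $(Z\setminus R)\cup(Z^*\cap R)\cup Y_R$ is a resolving set.

Consider a pair that no vertex of $Y_R$ resolves. By Lemma 2.2(b), it lies entirely inside $R$ or entirely outside $R$. By Lemma 2.2(a), every vertex that resolves it lies on the same side. So it is resolved by a member of $Z^*\cap R$ in the first case, and by a member of $Z\setminus R$ in the second.

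Since $H_k$ cannot improve $Z$, it follows that $|Z\cap R|\le|Z^*\cap R|+|Y_R|$. An edge that leaves a component has its other end in $S$, so $\sum_R|Y_R|\le2\Delta|S|$. Summing over $R$ and adding the vertices of $Z\cap S$ gives

$$|Z|\le\tau^*+(2\Delta+1)|S|\le\tau^*+\frac{(2\Delta+1)(w+1)}{k+1}\,|Z|.\qquad\square$$

## 5 A classification of graph classes

A graph is a *topological minor* of $G$ if $G$ has a subgraph that is a subdivision of it. Every minor-closed class is closed under topological minors. The passage from our results to a classification follows a known pattern [14].

**Theorem 5.1** *Let $\mathcal C$ be a class of graphs that is closed under topological minors or is defined by finitely many forbidden subgraphs. Consider the* MDP *on the connected graphs in $\mathcal C$.*

(a) *If $\mathcal C$ has bounded treewidth, then a constant performance ratio is attainable in polynomial time. For each fixed degree bound there is a polynomial-time approximation scheme.*

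(b) *If $\mathcal C$ has unbounded treewidth, then no polynomial-time algorithm has a constant ratio, unless* P = NP, *and none has ratio $o(\log m)$, unless* NP = ZPP. *This holds even for the members of maximum degree* 3.

PROOF. Part (a) follows from Theorems 4.1 and 4.3. For (b), it suffices by Theorem 3.1 to show that $\mathcal P_r\subset\mathcal C$ for some $r$.

The graphs that exclude a fixed planar minor have bounded treewidth [21]. Moreover, a minor of maximum degree at most 3 is a topological minor. Since $\mathcal C$ is closed under subgraphs, it contains a subdivision of every graph in $\mathcal P_1$. If it is closed under topological minors, then $\mathcal P_1\subset\mathcal C$.

In the other case, let $r$ exceed the order of each forbidden subgraph. Suppose that a forbidden graph $F$ occurs in a member of $\mathcal P_r$. Then each component of $F$ is a path or a subdivision of $K_{1,3}$. Hence $F\in\mathcal P_1$, and every subdivision of $F$ contains $F$. So some member of $\mathcal C$ contains $F$, a contradiction. □

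Two questions remain. We do not know whether the logarithmic bound holds under the weaker assumption P ≠ NP; a deterministic version of Lemma 3.3(a) would suffice. Nor do we know how the best ratio for treewidth $w$ depends on $w$.

## A Deterministic construction of a mixing labeling

We prove Lemma 3.3(b). There are exponentially many sets $W$, so we control all of them through one quantity that can be computed in polynomial time. The tool is the repeated Cauchy–Schwarz argument of Babai, Nisan & Szegedy [3].

Let $K=2^{k+1}$ and $A=MK(16M^2N)^K$, and recall that $B=NA$. The label of a line will depend only on its slope $a$, and we write it as $\varphi(a)$. We compute modulo $2B$, with representatives $1,\ldots,2B$. For each element $i$, define

$$\psi_i(a)=\begin{cases}\mathbf 1[\varphi(a)=i]-1/M&\text{if }a\le A,\\0&\text{otherwise,}\end{cases}\qquad U_i=\mathbb E\prod_{\omega\in\{0,1\}^{k+1}}\psi_i\bigl(x_0^{\omega_0}+\cdots+x_k^{\omega_k}\bigr).$$

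Here the $2k+2$ residues $x_t^0,x_t^1$ are independent and uniform.

Let $f_0,\ldots,f_k$ be functions of $(x_0,\ldots,x_k)$ with values in $[0,1]$, such that $f_t$ does not depend on $x_t$. Then

$$\Bigl|\mathbb E\ \psi_i(x_0+\cdots+x_k)\prod_{t=0}^kf_t\Bigr|^K\le U_i.\tag{4}$$

Indeed, apply the Cauchy–Schwarz inequality for $t=0,\ldots,k$ in turn. Step $t$ squares the expression, removes all copies of $f_t$, and replaces $x_t$ by two independent copies. In particular, $U_i\ge0$.

Suppose first that $\varphi(1),\ldots,\varphi(A)$ are independent and uniform. For a fixed choice of the residues, the product defining $U_i$ has mean zero over $\varphi$, unless the argument for $\omega=0$ coincides with another argument. Such a coincidence occurs for a fraction less than $K/(2B)$ of the choices, and the product is always at most 1. So $\sum_iU_i$ has mean at most $MK/(2B)$.

This sum has $M(2B)^{2k+2}$ terms, each depending on at most $K$ labels. For fixed $k$, the method of conditional expectations therefore finds in polynomial time a labeling with

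$$U_i\le\frac{MK}{2B}\le(16M^2N)^{-K}\qquad\text{for all }i.\tag{5}$$

We show that this labeling is mixing. Fix a set $W$ of at most $B\sigma^*/4$ sites, and let element $i$ lie in the subsets with indices $j_1,\ldots,j_k$. Put $j_0=0$ and let $g_0$ be the indicator function of $\{1,\ldots,B\}$. For $t\ge1$, let $g_t(y)=\mathbf 1[(j_t,y)\notin W]$. Writing $a_\ell$ for the slope of $\ell$, we have

$$D_i:=\sum_\ell\psi_i(a_\ell)F_i(\ell)=\sum_{a,b\bmod 2B}\psi_i(a)\prod_{t=0}^kg_t(j_ta+b).$$

The equality holds because nonzero terms have $a\le A$ and $b\le B$, so that $j_ta+b\le2B$.

Substitute $a=\sum_tx_t$ and $b=z-\sum_tj_tx_t$, where $z,x_0,\ldots,x_k$ are independent uniform residues. Then $(a,b)$ is uniform, and $j_ta+b$ does not depend on $x_t$. Applying (4) for each fixed $z$, and then (5), gives

$$|D_i|\le(2B)^2\,U_i^{1/K}\le\frac{4B^2}{16M^2N}=\frac{AB}{4M^2}.$$

By (1), the number of lines that stop at no site of $W$ is

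$$\sum_\ell F_{\varphi(\ell)}(\ell)=\frac1M\sum_i\sum_\ell F_i(\ell)+\sum_iD_i\ \ge\ \frac{3AB}{4M}-\frac{AB}{4M}=\frac{AB}{2M}>NB.$$

Hence $\varphi$ is mixing. □
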